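# Separating Influence from Confounding — Exponential Dimension Thresholds for Generic Identifiability of the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent cascade (IC) model, hidden common causes can imitate influence between nodes. We show that on many networks a bound on the number of parameters of the hidden mechanism is enough to tell the two apart. We assume that the graph is known, that every node has its own spontaneous activation probability, and that the confounders choose additional seeds from an arbitrary real-analytic family with $d$ parameters. Only the distribution of the final active set is observed. All our positive results hold for almost every parameter value. In an acyclic graph, one node with $\ell\ge7$ parents makes all influence probabilities and seeding effects downstream of it identifiable whenever $d<2^{\ell-1}-\ell^2$. In any directed graph with $n$ nodes and minimum in-degree $\delta$, all of them are identifiable whenever $d\le 2^{\delta-2}-2n^2$. There are graphs on which these bounds are tight up to a factor $2+o(1)$. We also give a local condition for a single edge of an arbitrary directed graph, and a threshold $2^{\Omega(n)}$ for 3-connected undirected graphs with bounded degree and symmetric probabilities.

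## 1 Introduction

The independent cascade model [12] describes how a behavior spreads through a social network. Its main use is causal: we want to predict what happens when we seed some nodes. Observational data make this difficult, because two friends may act alike in response to something that we do not see. Without assumptions, contagion cannot be separated from such confounding [15]. The question is how little we have to assume.

Feng and Chen [7] began the study of this question for purely observational data in the IC model. They treated three kinds of hidden variables on acyclic graphs: one private variable per node, variables shared by two nodes, and a single global variable. Their hidden variables are independent, binary, and act through IC edges. They left the identifiability of intervention effects and of cyclic networks as open directions. A further difficulty is that we seldom have grounds to trust one simple description of something unobserved. We would like to use a very flexible model of the confounders without having to prove a new identifiability theorem for it.

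In this paper, we prove identifiability for all confounding models at once, up to a dimension that is exponentially large. The hidden mechanism may touch every node, and may be a deep hidden network, an Ising model or a large mixture. We need no instrument, no experiment, no timestamps and no conditional independence among the seeds. We keep the private hidden variables of [7], assume that the graph is known, and let the confounders act by choosing seeds from an analytic family with $d$ parameters. Our positive results give uniqueness for almost every parameter value.

First, in an acyclic graph, a single node with $\ell\ge7$ parents protects every edge downstream of it, provided $d<2^{\ell-1}-\ell^2$ (Theorem 1). For example, forty parents suffice against any confounding model with $5\cdot10^{11}$ parameters. The effects of seeding downstream nodes are identified as well.

Second, we treat graphs with cycles. An edge of an arbitrary directed graph is identifiable if each endpoint has $\log_2 d+O(1)$ in-neighbors of its own that receive no edge from either endpoint (Theorem 2). With reciprocal edges allowed, all edges are identifiable if every in-degree is at least $\log_2(d+2n^2)+2$ (Theorem 3). For symmetric probabilities, large degrees are unnecessary: 3-connected graphs of bounded degree tolerate $d=2^{\Omega(n)}$ (Theorem 4). In the last two cases the whole objective of influence maximization is identified.

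Third, we construct confounding models that do hide an edge (Theorem 5). They show that the thresholds in Theorems 1 and 3 cannot in general be improved by more than a factor $2+o(1)$.

Overall, a model of the confounders on these networks needs exponentially many parameters before it can mask influence on a set of positive measure. These statements concern exact distributions. We do not give sample bounds or efficient algorithms.

## 2 Related Work

**Influence Propagation Modeling.** Network inference usually relies on activation times [14,19]. Some methods use only final states, with seeds that are known or follow a known law [2,10]. The closest work is [7], which shows identifiability for the Markovian IC model and, under further conditions, for one global hidden variable. It also shows that the hidden parameters of the semi-Markovian model can be unidentifiable. Our results are consistent with this, since we identify influence and leave the hidden parameters undetermined. Halpern and Sontag [9] learn bipartite noisy-OR networks, which have no edges between observed nodes.

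**Causal Inference and Identifiability.** Hyttinen, Eberhardt and Hoyer [11] study acyclic noisy-OR models with an arbitrary joint law of the seeds. They identify them from experiments that randomize every node. Our model is a parametric version of theirs, with cycles allowed and no experiments. Shalizi and Thomas [15] show that contagion is nonparametrically unidentifiable under latent homophily. Later work gives tests and sensitivity bounds [17,6]. Wu and Bhattacharya [18] distinguish contagion from confounding when the two do not occur together, and pose their co-occurrence as an open problem. Generic identifiability is the usual notion for latent variable models [1]. The graphical criteria for linear models [8,16] rely on the absence of certain confounders, which we do not require. McManus [13] shows that identification holds for generic parametric models, whereas we treat every confounding model of a given dimension.

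**Techniques.** Equation (3) below is a network form of the triangular final-size equations for epidemics [3], and a related triangular system appears in [11]. Comparing the tangent spaces of two explanations of the same data is a standard idea in tensor identifiability [5]. Our contribution is to show that any disagreement about influence forces exponentially many independent directions into one tangent space of the confounding model.

## 3 Model and Problem Definitions

Let $G=(V,E)$ be a known directed graph without loops, with $V=\{1,\dots,n\}$. We write $N^-(i)$ for the in-neighbors of $i$, $G[B]$ for an induced subgraph, and $\bar B=V\setminus B$. We use the live-edge form of the IC model [12]. Each edge $(i,j)$ is live independently with probability $p_{ij}$. The final active set $X$ consists of the nodes reachable from a seed set $Z$ along live edges. We observe only the distribution $P(A)=\Pr(X=A)$.

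Seeds come from two sources. Each node $i$ is a seed with its own probability $q_i$, as in the Markovian IC model of [7]. In addition, the confounders seed a random set $H\subseteq V$. The edge coins, the private seeds and $H$ are mutually independent.

**Definition 1 (Confounding Model).** A confounding model of dimension $d$ is a real-analytic map $\eta\mapsto\mu_\eta$ from a connected open set $\Omega\subseteq\mathbb R^d$ to the probability distributions on subsets of $V$, with $\mu_\eta(\emptyset)>0$. The set $H$ has law $\mu_\eta$.

The map need not be injective. Any $m$ hidden variables of the kind used in [7], with arbitrary sets of children and parameters in $(0,1)$, give $d\le m(n+1)$. Each edge between hidden variables adds one parameter. An Ising model on all pairs has $d=n(n+1)/2$. Mixtures of product distributions and sigmoid belief networks of any depth are also covered.

We write $w_{ij}=1-p_{ij}$ and $a_i=1-q_i$, with $w_{ij}=1$ for non-edges. The parameter is $\theta=(w,a,\eta)\in\Theta=(0,1)^E\times(0,1)^n\times\Omega$.

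**Definition 2 (Generic Identifiability).** A *twin* of $\theta$ is a parameter $\theta'$ of the same graph and confounding model with $P_{\theta'}=P_\theta$. Its probabilities $p'$ and $q'$ may lie anywhere in $[0,1]$. A quantity is *generically identifiable* if, for Lebesgue almost every $\theta\in\Theta$, it has the same value at all twins of $\theta$.

The exceptional null set may depend on the confounding model.

**Seeding Effects.** The intervention $do(S)$ adds $S$ to the seeds. We may first run the cascade without $S$. If it ends at $A$, then all edges leaving $A$ are dead, and the edges inside $\bar A$ are still unexamined. Hence

$$P(A'\mid do(S))=\sum_{A\subseteq A'}P(A)\,\Pr\big(\text{the cascade from }S\setminus A\text{ in }G[\bar A]\text{ ends at }A'\setminus A\big).\tag{1}$$

So this distribution is identified once the edges reachable from $S$ are.

## 4 Comparing Two Explanations of the Same Data

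Write $w(A,B)=\prod_{i\in A,j\in B}w_{ij}$ and $a^B=\prod_{i\in B}a_i$. Put

$$F_\eta(B)=\Pr(H\subseteq B),\qquad F(B)=\Pr(Z\subseteq B)=a^{\bar B}F_\eta(B)>0.$$

Let $P_B$ be the law of the cascade in $G[B]$, conditioned on $Z\subseteq B$. Let $\pi(A)$ be the probability that $Z\subseteq A$ and that $Z$ reaches all of $A$ inside $G[A]$. It involves no edge outside $G[A]$, and it is positive on $\Theta$. For $A\subseteq B$,

$$P(A)=\pi(A)\,w(A,\bar A),\qquad P_B(A)=\frac{\pi(A)\,w(A,B\setminus A)}{F(B)}.\tag{2}$$

Since $P_B$ sums to one,

$$F(B)=\sum_{A\subseteq B}\frac{P(A)}{w(A,\bar B)}.\tag{3}$$

For fixed $\eta$, both $P$ and $P_B$ are polynomials in $(w,a)$. We use these polynomials to extend all probabilities and identities to $\tilde\Theta=(0,\infty)^E\times(0,\infty)^n\times\Omega$. Every twin of a point of $\Theta$ lies in $\tilde\Theta$, because $P(A)>0$ for all $A$.

For a function $\nu$ on subsets of $V$, define its *transform* at $\theta$ by

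$$\hat\nu(B)=\frac1{F(B)}\sum_{A\subseteq B}\frac{\nu(A)}{w(A,\bar B)}.$$

If $\nu$ vanishes on all sets avoiding a given node, so does $\hat\nu$. Let $x_j(B)$ be the indicator of $j\notin B$. Let $g_i(B)=P_B(i\in X)$, which is zero for $i\notin B$. Finally, set

$$\mathcal T_\eta=\operatorname{span}\{x_1,\dots,x_n,\ \partial_{\eta_1}\log F_\eta,\dots,\partial_{\eta_d}\log F_\eta\}.$$

This space has dimension at most $d+n$, and it does not depend on $w$ or $a$.

**Lemma 1 (Tangent Vectors).** *Let $\dot P$ be the derivative of $P$ at $\theta$ in a direction $\dot\theta$, and let $\alpha_{ij}=\dot w_{ij}/w_{ij}$. Then*

$$\hat{\dot P}\equiv\sum_{(i,j)\in E}\alpha_{ij}\,x_j\,g_i\pmod{\mathcal T_\eta}.\tag{4}$$

*Proof.* Differentiate (3), divide by $F(B)$ and use (2). This gives $\dot F/F=\hat{\dot P}-\sum\alpha_{ij}x_jg_i$, and $\dot F/F\in\mathcal T_\eta$. ∎

Now let $\theta'$ be a twin of $\theta$. We measure their disagreement by

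$$\zeta_{ij}=w'_{ij}/w_{ij},\qquad z_v(B)=\prod_{j\notin B}\zeta_{vj}.$$

Let $D_{ki}=-w_{ki}\,\partial/\partial w_{ki}$ and $D_i=-a_i\,\partial/\partial a_i$. Define

$$\Delta_{ki}=(D_{ki}P)(\theta')-(D_{ki}P)(\theta),\qquad \Delta_i=(D_iP)(\theta')-(D_iP)(\theta).$$

Let $C_i$ be the set reached from the single seed $i$. We write $\Pr_W$ and $\mathbb E_W$ when this cascade runs in $G[W]$, with a prime when it uses $w'$.

**Lemma 2 (Derivatives of a Twin).** *We have $\Delta_{ki}(A)=0$ unless $k,i\in A$, and $\Delta_i(A)=0$ unless $i\in A$. For $i\in B$,*

$$\hat\Delta_{ki}(B)=\sum_{A\subseteq B\setminus\{i\},\ k\in A}P_B(A)\Big(\mathbb E'_{B\setminus A}\Big[\prod_{v\in C_i}z_v(B)\Big]-1\Big).\tag{5}$$

*The same formula without the condition $k\in A$ gives $\hat\Delta_i(B)$.*

*Proof.* Multiplying $w_{ki}$ by $1-\epsilon$ amounts to adding a parallel edge that is live with probability $\epsilon$. We examine this edge last, as in (1). With $\delta_A$ denoting a point mass, we get

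$$D_{ki}P=\sum_{A:\ k\in A,\ i\notin A}P(A)\big(\mathbb E_{\bar A}[\delta_{A\cup C_i}]-\delta_A\big).$$

The weights $P(A)$ are the same at $\theta$ and $\theta'$. So the terms $\delta_A$ cancel in $\Delta_{ki}$, which proves the claim about its support. For $A\subseteq B$ and $C\subseteq B\setminus A$,

$$\Pr\nolimits'_{\bar A}(C_i=C)=\Pr\nolimits'_{B\setminus A}(C_i=C)\,w'(C,\bar B).$$

The transform of $P(A)\delta_{A\cup C}$ at $B$ is $P_B(A)/w(C,\bar B)$. Summing over $C$ gives the expectation in (5). The same computation with $w$ in place of $w'$ gives $1$. For $\Delta_i$, add a second private seed at $i$ in place of the parallel edge. ∎

**Lemma 3 (Twins Come from Local Symmetries).** *For almost every $\theta$ and every twin $\theta'$, there is an analytic diffeomorphism $\phi$ between neighborhoods of $\theta$ and $\theta'$ in $\tilde\Theta$ with $\phi(\theta)=\theta'$ and $P_{\phi(\vartheta)}=P_\vartheta$. In particular, each $\Delta_{ki}$ and $\Delta_i$ is a derivative $\dot P$ at $\theta$.*

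The proof is in Appendix A. The three lemmas say that the function (5) must have the form (4). If $\zeta\ne1$, then (5) sweeps out exponentially many directions as $w$ and $a$ vary, while $\mathcal T_\eta$ stays fixed. The difficulty is that $\zeta$ and $\alpha$ may vary too, in a way we do not control.

## 5 Identifiability of the Acyclic IC Model

We begin with directed acyclic graphs (DAGs), the setting of [7]. Here one node of large in-degree suffices, and its descendants may have any degrees.

**Theorem 1 (Identifiability Downstream of a Hub).** *Let $G$ be a DAG, let $h$ have at least $\ell\ge7$ parents, and let $W$ consist of $h$ and its descendants. Under every confounding model of dimension*

$$d<2^{\ell-1}-\ell^2,$$

*all $p_{vj}$ with $v\in W$ are generically identifiable. So is $P(\cdot\mid do(S))$ for every $S\subseteq W$.*

*Proof (Outline).* Take the first edge leaving a node of $W$ on which a twin disagrees. We choose a set $R\subseteq W$ that isolates this edge, and let $B$ range over unions of $R$ with sets of parents of $h$. The sets $B$ that omit a fixed parent $k$ show that the relevant coefficients $\alpha$ vanish. On the remaining sets, (5) is an unknown nonzero scalar times a function of $\theta$ alone. That function has $2^{\ell-1}$ independent coefficients as a polynomial in the edges into $h$, so it cannot stay in a fixed space of smaller dimension. The details are in Appendix B. ∎

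Since $2^{\ell-1}-\ell^2\ge2^{\ell-2}$ for $\ell\ge8$, we obtain the following for the causal IC graphs of [7].

**Corollary 1.** *Add $m\ge1$ hidden variables with arbitrary sets of children to a Markovian IC model on a DAG. If $h$ has more than $\max\{7,\ 2+\log_2(m(n+1))\}$ observed parents, then all influence probabilities and seeding effects downstream of $h$ are generically identifiable.*

## 6 Identifiability of the Cyclic IC Model

### 6.1 A Local Condition in Arbitrary Graphs

The next condition involves only the neighbors of the two endpoints. It describes two users who each follow many accounts that follow neither of them.

**Theorem 2 (Identifiability of a Single Edge).** *Let $(i,j)$ be an edge of any directed graph. Suppose that $L_i\subseteq N^-(i)$ and $L_j\subseteq N^-(j)$ are disjoint sets of size $\ell\ge10$ that avoid $\{i,j\}$ and receive no edge from $\{i,j\}$. Then $p_{ij}$ is generically identifiable under every confounding model of dimension $d<2^{\ell-1}-5\ell^2$.*

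*Proof (Outline).* We apply the method of Theorem 1 with $R=\{i\}$ and with $R=\{i,j\}$. This gives $z_i(\{i\})=z_i(\{i,j\})=1$, and the ratio of these two numbers is $\zeta_{ij}$. The details are in Appendix C. ∎

### 6.2 Graphs with Large In-Degree

With reciprocal edges, the cascade $C_i$ can run back into the in-neighbors of $i$. Then (5) involves many unknown parameters of the twin, and we need another argument.

**Theorem 3 (Identifiability with Large In-Degree).** *Let every node of a directed graph have in-degree at least $\delta$. Under every confounding model of dimension $d\le2^{\delta-2}-2n^2$, all influence probabilities and all seeding effects are generically identifiable.*

*Proof (Outline).* We first show that the sets not containing both $k$ and $i$ already determine $w$ to first order. Since $\Delta_{ki}$ vanishes on these sets, $\zeta$ cannot depend on $w$. Thus (5) is a polynomial in $w$ with values in $\mathcal T_\eta$. We may then substitute values for which $C_i=\{i\}$ and count independent coefficients. The details are in Appendix D. ∎

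The theorem includes the complete directed graph, where no influence and no confounding is excluded between any two nodes.

### 6.3 Sparse Undirected Graphs

In the *undirected IC model*, each edge is present in both directions, and all parameters, including twins, satisfy $p_{ij}=p_{ji}$. "Almost every" refers to this smaller parameter space.

**Theorem 4 (Identifiability of the Undirected IC Model).** *Let $G$ be 3-connected. Suppose that deleting any three nodes leaves a component in which at least $s\ge1$ nodes have degree at least three. Under every confounding model with $d+n<2^{(s-2)/4}$, all influence probabilities and all seeding effects of the undirected IC model are generically identifiable.*

*Proof (Outline).* Every nonzero weighting of the edges has nonzero total on the boundaries of at least $2^{(s-2)/4}$ connected sets. Applied to $\alpha$, this shows that $\zeta$ depends on neither $w$ nor $a$. We then substitute $w=0$ and apply the same fact to $\log\zeta$. The details are in Appendix E. ∎

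If $G$ is 4-connected with minimum degree at least six, we can take $s=n-3$. If $G$ is 3-connected with maximum degree $\kappa$, deleting three nodes leaves at most $\kappa$ components and lowers the degree of at most $3\kappa$ nodes. We can then take $s\ge(n-3)/\kappa-3$. So for fixed $\kappa$ the threshold is $2^{\Omega(n)}$.

## 7 Condition on Unidentifiability

For an edge $e=(i,j)$, let $\mathcal C_e$ be the family of sets $C$ with $i\in C$ and $j\notin C$ in which every node has a path to $i$ inside $C$.

**Theorem 5 (Unidentifiability above the Threshold).** *For every edge $e$ of a directed graph, there is a confounding model of dimension $|\mathcal C_e|$ in which every $\theta\in\Theta$ has a twin with $p'_e\ne p_e$.*

*Proof.* If $i\in B$ and $j\notin B$, let $C(B)\in\mathcal C_e$ be the set of nodes with a path to $i$ in $G[B]$, and put $F_\eta(B)=2^{-|\bar B|}\exp(\eta_{C(B)})$. For all other $B$, put $F_\eta(B)=2^{-|\bar B|}$. At $\eta=0$ this describes the uniform distribution, and always $F_\eta(V)=1$. So Möbius inversion gives a confounding model on a small open ball $\Omega$.

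Fix $\theta$, and let $w'$ be $w$ with $w_e$ replaced by $w_e/\lambda$. Then

$$F'(B):=\sum_{A\subseteq B}\frac{P(A)}{w'(A,\bar B)}=F(B)\big(1+(\lambda-1)x_j(B)g_i(B)\big).$$

This differs from $F(B)$ only if $i\in B$ and $j\notin B$. For such $B$, let $K\subseteq C(B)$ be the random set of nodes with a live path to $i$ in $G[B]$. Since $i\in K$,

$$1-g_i(B)=\mathbb E\Big[\frac{F(B\setminus K)}{F(B)}\Big]=\exp(-\eta_{C(B)})\,\mathbb E\big[2^{-|K|}a^K\big].$$

This depends on $B$ only through $C(B)$. Hence $F'(B)=a^{\bar B}F_{\eta'}(B)$ for some $\eta'$, which lies in $\Omega$ when $\lambda$ is close to $1$. The triangular system (3) determines $P$ from $F$ and $w$. Therefore $(w',a,\eta')$ is a twin of $\theta$. ∎

If $h$ has $\ell$ parents and they have no parents themselves, then $|\mathcal C_e|=2^\ell$ for every edge leaving $h$. In the complete directed graph $|\mathcal C_e|=2^{n-2}$, while Theorem 3 allows $d=2^{n-3}-2n^2$. This gives the following.

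**Corollary 2.** *On these graphs, the dimension bounds of Theorems 1 and 3 are tight up to a factor $2+o(1)$.*

The construction also shows that "almost every" cannot be replaced by "every". Restricting it to the curve $\lambda\mapsto\eta'$ gives a one-dimensional confounding model in which one prescribed parameter has twins with $p'_e\ne p_e$.

## 8 Conclusion

We have shown that, on broad classes of known networks, final states generically determine influence under every analytic model of confounded seeding below an exponential dimension. This gives sufficient conditions for the identifiability of intervention effects and of cyclic models, two questions raised in [7].

Several problems remain open. Our graph conditions are not a complete characterization, and sparse cyclic graphs with asymmetric probabilities are not covered in general. We do not treat unknown graphs, or confounders that alter the edge probabilities. It would also be useful to know how the number of samples needed to estimate an edge grows with $d$.

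## References

1. Allman, E.S., Matias, C., Rhodes, J.A.: Identifiability of parameters in latent structure models with many observed variables. Ann. Statist. 37(6A), 3099–3132 (2009)
2. Amin, K., Heidari, H., Kearns, M.: Learning from contagion (without timestamps). In: ICML (2014)
3. Ball, F.: A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. Adv. Appl. Probab. 18, 289–310 (1986)
4. Bankevich, A.V., Karpov, D.V.: Bounds of a number of leaves of spanning trees. arXiv:1111.3266 (2011)
5. Chiantini, L., Ottaviani, G.: On generic identifiability of 3-tensors of small rank. SIAM J. Matrix Anal. Appl. 33(3) (2012)
6. Clark, D.A.: Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197 (2026)
7. Feng, S., Chen, W.: Causal inference for influence propagation — identifiability of the independent cascade model. arXiv:2107.04224 (2021)
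8. Foygel, R., Draisma, J., Drton, M.: Half-trek criterion for generic identifiability of linear structural equation models. Ann. Statist. 40(3) (2012)
9. Halpern, Y., Sontag, D.: Unsupervised learning of noisy-or Bayesian networks. In: UAI (2013)
10. Hoffmann, J., Caramanis, C.: Learning graphs from noisy epidemic cascades. arXiv:1903.02650 (2019)
11. Hyttinen, A., Eberhardt, F., Hoyer, P.O.: Noisy-OR models with latent confounding. In: UAI (2011)
12. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)
13. McManus, D.A.: How common is identification in parametric models? J. Econometrics 53 (1992)
14. Netrapalli, P., Sanghavi, S.: Finding the graph of epidemic cascades. arXiv:1202.1779 (2012)
15. Shalizi, C.R., Thomas, A.C.: Homophily and contagion are generically confounded in observational social network studies. Sociol. Methods Res. 40(2) (2011)
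16. Tramontano, D., Drton, M., Etesami, J.: Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856 (2024)
17. Ver Steeg, G., Galstyan, A.: Statistical tests for contagion in observational social network studies. In: AISTATS (2013)
18. Wu, Y., Bhattacharya, R.: Network causal effect estimation in graphical models of contagion and latent confounding. arXiv:2411.01371 (2024)
19. Zhang, Z., Chen, W., Sun, X., Zhang, J.: Network inference and influence maximization from samples. arXiv:2106.03403 (2021)

# Appendix

## A Proof for Local Symmetries (Lemma 3)

The argument applies to any analytic map on a connected open set, so it covers the undirected model too. Let $\Psi(\theta)=P_\theta$ on $\tilde\Theta$, and let $r$ be the largest rank of its derivative. The points of smaller rank form a null set.

By the constant rank theorem, we can cover the remaining points by countably many open sets $O_m$ with two properties. First, $\Psi$ is a submersion from $O_m$ onto an embedded analytic $r$-dimensional manifold $M_m$. Second, some coordinate projection $\Pi_m$ maps $M_m$ diffeomorphically onto an open subset of $\mathbb R^r$.

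We discard two kinds of points from $M_m$.

- Points that have a preimage of rank less than $r$. They project to critical values of $\Pi_m\circ\Psi$, so they form a null subset of $M_m$ by Sard's theorem.
- For each $m'$, points of $M_m\cap M_{m'}$ that have no neighborhood in $M_m$ contained in $M_{m'}$. Near such a point, $M_{m'}$ is the zero set of finitely many analytic functions. They do not all vanish on a small connected neighborhood in $M_m$, so their common zeros there are null. Countably many such neighborhoods cover these points.

Preimages of null sets under a submersion are null. So for almost every $\theta\in O_m$, each twin $\theta'$ lies in some $O_{m'}$, and $M_m$ and $M_{m'}$ coincide near $\Psi(\theta)$. In suitable analytic coordinates centered at $\theta$ and at $\theta'$, the map $\Psi$ is then the same projection onto this manifold. Identifying the two coordinate systems gives $\phi$. By the chain rule, the derivatives of $\Psi$ at $\theta$ and $\theta'$ have the same image, which proves the last claim. ∎

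## B Proof for the Acyclic Model (Theorem 1)

**Two Facts.** We use the following observations repeatedly.

(F1) Suppose that a vector-valued polynomial $u(t)$ has more than $\dim\mathcal S$ linearly independent coefficients, where $\mathcal S$ is a fixed subspace. Then $u(t)\notin\mathcal S$ for almost every $t$. Indeed, some linear functional annihilates $\mathcal S$ but not all the coefficients.

(F2) Let functions $u_J$ and points $B_J$ be indexed by sets $J$. If $u_J(B_J)\ne0$, and $u_J(B_{J'})=0$ unless $J\subseteq J'$, then the $u_J$ are linearly independent, since the matrix of values is triangular.

We apply (F1) to some of the parameters with all others fixed. Fubini's theorem then gives the conclusion for almost every $\theta$.

**Windows.** A *window* consists of disjoint node sets $R$ and $L$, with no edge from $R$ to $L$, and a node $k\in L$. Define

$$\mathcal Q_0=\{R\cup K:\ K\subseteq L,\ k\notin K\},\qquad \mathcal Q_1=\{R\cup K:\ K\subseteq L,\ k\in K\}.$$

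For $\varepsilon\in\{0,1\}$, let $\mathcal S_\varepsilon$ be spanned by the restrictions to $\mathcal Q_\varepsilon$ of the constants, of $\mathcal T_\eta$, and of the functions $x_jg_l$ with $(l,j)\in E$ and $l\in L$. On $\mathcal Q_\varepsilon$, the function $x_j$ is constant unless $j\in L\setminus\{k\}$. Hence

$$\dim\mathcal S_\varepsilon\le d+2|L|+|E(G[L])|.\tag{6}$$

No edge leads from $R$ to $L$, so $\mathcal S_\varepsilon$ does not depend on the edges into $R$.

For $c\in\mathbb R^E$ and $v\in R$, put $c_v(R)=\sum_{j\notin R}c_{vj}$. For $B\in\mathcal Q_\varepsilon$ we have $\sum_{j\notin B}c_{vj}=c_v(R)$ and $z_v(B)=z_v(R)$. Now let $\theta$ satisfy Lemma 3, let $\theta'$ be a twin, and let $(k,i)\in E$. By Lemma 1 there is a vector $\alpha$, the same for all windows, with

$$\hat\Delta_{ki}\equiv\sum_{v\in R}\alpha_v(R)\,g_v\pmod{\mathcal S_\varepsilon}\quad\text{on }\mathcal Q_\varepsilon.\tag{7}$$

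By Lemma 2, the left side vanishes on $\mathcal Q_0$.

**Step 1: Isolating an edge.** Number the nodes in topological order. Let $L$ be a set of $\ell$ parents of $h$, fix $k\in L$, and let $E_W$ be the set of edges with tail in $W$. For $e=(v,j)\in E_W$, use the window with

$$R_e=\{u\in W:\ u\le v\text{ or }u>j\}.$$

This set contains every path from $h$ to $v$.

Suppose that $c\in\mathbb R^E$ is nonzero on $E_W$. Its *first edge* is the edge $e=(v,j)\in E_W$ with $c_e\ne0$ that has the smallest $j$ and, subject to this, the smallest $v$. We claim that

$$c_v(R_e)=c_e,\qquad c_u(R_e)=0\quad\text{for }u\in R_e\setminus\{v\}.\tag{8}$$

An edge $(u,t)$ leaving $R_e$ has $t\in W$, so $v<t\le j$. If $t<j$, then $c_{ut}=0$ by the choice of $j$. If $t=j$, then $u<j$ and so $u\le v$. In that case $c_{uj}=0$ unless $u=v$, by the choice of $v$. This proves (8).

**Step 2: Two generic conditions.** Fix $e=(v,j)\in E_W$ and its window. For $B\in\mathcal Q_\varepsilon$, let

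$$f_\varepsilon(B)=\sum_A P_B(A)\Pr\nolimits_{B\setminus A}(v\in C_h).$$

The sum is over $A\subseteq B\setminus\{h\}$, with $k\in A$ required when $\varepsilon=1$.

Regard $f_\varepsilon$ as a polynomial in $(w_{lh})_{l\in L}$. By (2), the term of $A$ is a nonnegative multiple of $\prod_{l\in A\cap L}w_{lh}$. Take $J\subseteq L$ with $R_e\cup J\in\mathcal Q_\varepsilon$. The coefficient of $\prod_{l\in J}w_{lh}$ vanishes at $R_e\cup K$ unless $J\subseteq K$. It is positive at $R_e\cup J$, because of the term $A=J$. By (F2), $f_\varepsilon$ has $2^{\ell-1}$ independent coefficients.

On $\mathcal Q_0$, the sum $g_v+f_0$ is the probability that $v$ is active when $h$ is added to the seeds. This does not depend on the edges into $h$. So $g_v$ has at least $2^{\ell-1}-1$ independent coefficients on $\mathcal Q_0$. By (6),

$$\dim\mathcal S_\varepsilon\le d+2\ell+\tbinom{\ell}{2}<2^{\ell-1}-1.$$

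By (F1), for almost every $\theta$ and every $e\in E_W$,

$$g_v|_{\mathcal Q_0}\notin\mathcal S_0,\qquad f_1\notin\mathcal S_1.\tag{9}$$

**Step 3: Excluding twins.** Let $\theta$ satisfy (9) and Lemma 3. Let $\theta'$ be any twin, and apply (7) to $\Delta_{kh}$.

Suppose that $\alpha$ is nonzero on $E_W$, with first edge $e=(v,j)$. Then (7) and (8) on $\mathcal Q_0$ give $\alpha_eg_v\in\mathcal S_0$, contrary to (9). So $\alpha$ vanishes on $E_W$, and $\hat\Delta_{kh}\in\mathcal S_1$ in each of our windows.

Suppose next that $\log\zeta$ is nonzero on $E_W$, with first edge $e=(v,j)$. For $B\in\mathcal Q_1$, the cascade $C_h$ stays in $R_e$. By (8), the bracket in (5) equals

$$(\zeta_e-1)\Pr\nolimits'_{B\setminus A}(v\in C_h).$$

Every edge on a path from $h$ to $v$ lies in $E_W$ and has head less than $j$. So $w'=w$ on these edges, and we may drop the prime. Hence $(\zeta_e-1)f_1=\hat\Delta_{kh}\in\mathcal S_1$, again contrary to (9).

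Thus $w'=w$ on $E_W$. The claim about seeding effects follows from (1). ∎

## C Proof for the Local Condition (Theorem 2)

Let $L=L_i\cup L_j$ and fix $k\in L_i$. We use the windows $R=\{i\}$ and $R=\{i,j\}$. By (6),

$$\dim\mathcal S_\varepsilon\le d+4\ell^2+2\ell<2^{\ell-1}-1.$$

The variables are $t_l=w_{li}$ for $l\in L_i$ and $t_l=w_{lj}$ for $l\in L_j$.

Fix $\varepsilon$. Let $\mathcal E$ be the event $k\in X$ if $\varepsilon=1$, and the sure event otherwise. For nonempty $Y\subseteq R$ and $B\in\mathcal Q_\varepsilon$, let $f_Y(B)$ be the $P_B$-probability that $\mathcal E$ holds, that $Y$ contains no seed, and that no live edge leads from $X\cap L$ to $Y$. Thus $f_Y(B)$ is the expectation under $P_B$ of

$$\mathbf 1_{\mathcal E}\,\mathbf 1_{Z\cap Y=\emptyset}\,w(X\cap L,Y).$$

The joint law of $Z$ and $X\cap L$ does not involve $t$. So $f_Y$ is a polynomial in the variables indexed by $L_Y=\bigcup_{v\in Y}L_v$, and its coefficient of $t^J$ comes from the event $X\cap L_Y=J$. If $i\in Y$, only sets $J$ with $R\cup J\in\mathcal Q_\varepsilon$ occur. Each coefficient that occurs vanishes unless $J\subseteq B$, and is positive at the smallest member of $\mathcal Q_\varepsilon$ containing $J$. Abbreviate the three functions as $f_i$, $f_j$ and $f_{ij}$. They have exactly $2^{\ell-1}$, $2^\ell$ and $2^{2\ell-1}$ nonzero coefficients, which in each case are independent by (F2).

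**The window $R=\{i\}$.** By (F1), $f_i\notin\mathcal S_\varepsilon$ for almost every $\theta$. Apply (7) to $\Delta_{ki}$. On $\mathcal Q_0$ we have $g_i=1-f_i$, so $\alpha_i(R)=0$. On $\mathcal Q_1$, formula (5) reads $\hat\Delta_{ki}=(z_i(R)-1)f_i$. Hence $z_i(\{i\})=1$.

**The window $R=\{i,j\}$.** For almost every $\theta$, the functions $f_i,f_j,f_{ij}$ are independent modulo $\mathcal S_\varepsilon$. To see this, apply (F1) three times. Varying $t$ on $L_i$ gives $f_i\notin\mathcal S_\varepsilon$. Varying $t$ on $L_j$ gives $f_j\notin\mathcal S_\varepsilon+\mathbb Rf_i$. Finally, $\mathcal S_\varepsilon$ and all coefficients of $f_i$ and $f_j$ span a fixed space of dimension less than $2^{\ell+1}\le2^{2\ell-1}$. So $f_{ij}$ lies outside that space for almost every $t$.

The event $\mathcal E\cap\{X\cap R=\emptyset\}$ has probability $f_{ij}$. The event $\mathcal E\cap\{X\cap R=\{j\}\}$ has probability $w_{ji}(f_i-f_{ij})$. So on $\mathcal Q_0$,

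$$g_i=1-w_{ji}f_i-(1-w_{ji})f_{ij},\qquad g_j=1-w_{ij}f_j-(1-w_{ij})f_{ij}.$$

Now (7) gives $\alpha_i(R)=\alpha_j(R)=0$. On $\mathcal Q_1$, formula (5) reads

$$\hat\Delta_{ki}=(z_i(R)-1)\,w_{ji}(f_i-f_{ij})+\beta f_{ij},$$

where $\beta=z_i(R)\big(w'_{ij}+(1-w'_{ij})z_j(R)\big)-1$ does not depend on $B$. By (7) this function lies in $\mathcal S_1$, so $z_i(\{i,j\})=1$.

Therefore $\zeta_{ij}=z_i(\{i\})/z_i(\{i,j\})=1$. ∎

## D Proof for Large In-Degree (Theorem 3)

We need two lemmas, which are also used in Appendix E.

**Lemma 4.** *Let $f_1(t),\dots,f_m(t)$ be polynomials with values in $\mathbb R^{\mathcal B}$, where $\mathcal B$ is finite, and let $\mathcal S\subseteq\mathbb R^{\mathcal B}$ be a subspace. Suppose that for each nonzero $c\in\mathbb R^m$ there are more than $\dim\mathcal S$ points $B\in\mathcal B$, with distinct monomials $M_B$, such that:*

1. *every monomial of every $f_e(t)(B)$ divides $M_B$;*
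2. *$M_B$ has a nonzero coefficient in $\sum_ec_ef_e(t)(B)$.*

*Then $f_1(t),\dots,f_m(t)$ are independent modulo $\mathcal S$ for almost every $t$.*

*Proof.* Otherwise all $m\times m$ minors in the quotient by $\mathcal S$ vanish identically. Then there is a nonzero polynomial vector $\alpha(t)$ with $f(t)=\sum_e\alpha_e(t)f_e(t)\in\mathcal S$ for all $t$. Let $M$ be the lexicographically largest monomial of $\alpha$, and let $c$ be its coefficient vector. For each of the given points $B$, the polynomial $f(t)(B)$ has leading monomial $MM_B$. So these polynomials are linearly independent. But the coordinates of an $\mathcal S$-valued polynomial span a space of dimension at most $\dim\mathcal S$. ∎

Call a node set $I$ *rigid* if the following holds for almost every $\theta\in\tilde\Theta$: whenever $\dot P$ is supported on sets containing $I$, we have $\dot w=0$.

**Lemma 5.** *Let $\phi$ be a map as in Lemma 3 with domain $O$, and regard $\zeta$ and $\Delta$ as functions of $\theta\in O$ through $\theta'=\phi(\theta)$. If $(k,i)\in E$ and $\{k,i\}$ is rigid, then $D_{ki}\zeta=0$ on $O$, and $\hat\Delta_{ki}\in\mathcal T_\eta$ almost everywhere on $O$. If $\{i\}$ is rigid, the same holds for $D_i$ and $\Delta_i$. In the undirected model, the first claim holds with $D_{ki}+D_{ik}$ and $\Delta_{ki}+\Delta_{ik}$.*

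*Proof.* Write $D$ and $\Delta$ for the vector field and the difference in question. Diffeomorphisms preserve null sets, so for almost every $\theta\in O$ rigidity applies at both $\theta$ and $\theta'$.

At $\theta'$, the direction $d\phi(D|_\theta)-D|_{\theta'}$ has $\dot P=-\Delta$. By Lemma 2 and rigidity, its $\log w'_e$-component is zero for every $e$. That component equals $D\log\zeta_e$. By continuity, $D\zeta=0$ on all of $O$.

At $\theta$, the direction $d\phi^{-1}(D|_{\theta'})-D|_\theta$ has $\dot P=\Delta$. So it has $\dot w=0$, and Lemma 1 gives $\hat\Delta\in\mathcal T_\eta$. ∎

**Step 1: Every pair of nodes is rigid.** Fix $\eta$ and a node $l$, and let $\mathcal B$ be the family of sets avoiding $l$. We claim that for almost every $(w,a)$, the functions $x_jg_i$ with $(i,j)\in E$ and $i\ne l$ are independent modulo $\mathcal T_\eta$ on $\mathcal B$.

By (2), $g_i=1-x_i-a_ib_i$, where $b_i(B)=0$ for $i\notin B$, and otherwise

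$$b_i(B)=\frac{F_\eta(B\setminus\{i\})}{F_\eta(B)}\sum_{A\subseteq B\setminus\{i\}}P_{B\setminus\{i\}}(A)\,w(A,\{i\}).$$

Let $\mathcal T'$ be spanned by $\mathcal T_\eta$ and the functions $x_j(1-x_i)$ with $(i,j)\in E$. It suffices to show that the $x_jb_i$ are independent modulo $\mathcal T'$. They are polynomials in $(w,a)$, so it suffices to do this at one point.

Take $a=0$. Then every node of $B\setminus\{i\}$ is a seed, and for $i\in B$ the value $b_i(B)$ is a positive constant times the monomial $M_B=w(B,\{i\})$. So $b_i$ depends only on the edges into $i$, and we can choose these edges for one node $i$ at a time. Let $\mathcal S$ be spanned by $\mathcal T'$ and the functions of the nodes already treated. Then

$$\dim\mathcal S\le d+n+2|E|<2^{\delta-2}.$$

We apply Lemma 4 to the functions $x_jb_i$, where $j$ ranges over the out-neighbors of $i$. For $c\ne0$, the function $\sum_jc_jx_j$ is nonzero at some set $B_0$ with $i\in B_0$ and $l\notin B_0$. This is because on such sets $x_l=1$ and the other $x_j$ are free. The sets that agree with $B_0$ outside $N^-(i)\setminus\{l\}$ form a cube of dimension at least $\delta-1$, and their monomials $M_B$ are distinct. A nonzero affine function is nonzero on at least half of a cube. This provides the $2^{\delta-2}$ points that Lemma 4 requires, and the claim follows.

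By Lemma 1 and the claim, if $\dot P$ vanishes on the sets avoiding $l$, then $\dot w_{ij}=0$ for all $i\ne l$. Applying this to two different nodes $l$ shows that every pair is rigid.

**Step 2: Excluding twins.** Let $\theta\in\Theta$ satisfy Lemma 3, and suppose that a twin has $\zeta_{ij}\ne1$. Restrict $\phi$ to an open box $O\subseteq\Theta$ on which $\zeta_{ij}\ne1$. Choose $k\in N^-(i)\setminus\{j\}$.

By Lemma 5, $\zeta$ does not depend on $w$ in $O$. By Fubini's theorem, we can fix $(a,\eta)$ so that $\hat\Delta_{ki}\in\mathcal T_\eta$ for almost every $w$ in the box. Now $\zeta$ is a constant vector. After substituting $w'_e=\zeta_ew_e$, the right side of (5) is a polynomial in $w$. It therefore lies in $\mathcal T_\eta$ for every $w\in\mathbb R^E$.

Put $w_{it}=1/\zeta_{it}$ for all edges leaving $i$. Then $w'_{it}=1$, so $C_i=\{i\}$ under $w'$. The weights $P_B(A)$ with $i\notin A$ do not involve these edges. Fix the edges not incident to $i$ at values in $(0,1)$. We conclude that, for all values of the edges into $i$, the space $\mathcal T_\eta$ contains the function

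$$B\mapsto(1-x_i(B))\,(z_i(B)-1)\,P_B(k\in X,\ i\notin X).$$

So $\mathcal T_\eta$ contains all coefficients of this polynomial in the edges into $i$.

Consider the cube of sets that agree with $V\setminus\{j\}$ outside $N^-(i)\setminus\{k\}$. The affine function $\log z_i$ is nonzero at $V\setminus\{j\}$, and so it is nonzero at $2^{\delta-2}$ or more sets $B$ of this cube. For each such $B$, take the coefficient of the monomial $w(B,\{i\})$. By (2), it is nonzero at $B$ and zero at every member of the cube that does not contain $B$. By (F2), $\dim\mathcal T_\eta\ge2^{\delta-2}>d+n$, a contradiction.

Hence $w'=w$, and (1) identifies all seeding effects. ∎

## E Proof for the Undirected Model (Theorem 4)

Here $E$ is the set of undirected edges. A nonempty set $B$ is *connected* if $G[B]$ is. For $c\in\mathbb R^E$, let $c(\partial B)$ be the sum of $c_e$ over the edges with exactly one endpoint in $B$.

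We use Theorem 1 of Bankevich and Karpov [4]: a connected graph with at least two nodes, of which $s$ have degree different from two, has a spanning tree with at least $(s-2)/4+2$ leaves.

**Lemma 6.** *Under the graph assumptions of Theorem 4, for every node $k$ and every nonzero $c\in\mathbb R^E$, at least $2^{(s-2)/4}$ connected sets $B$ avoid $k$ and have $c(\partial B)\ne0$.*

*Proof.* If possible, choose an edge $uv$ that avoids $k$ and has $c_{uv}\ne0$. Otherwise $c$ is supported on the edges at $k$. In that case choose $u$ with $c_{uk}\ne0$, and let $v\ne k$ be another neighbor of $u$.

Let $Q$ be the component of $G-\{k,u,v\}$ given by the hypothesis. It contains a neighbor of $u$ and a neighbor of $v$. If $Q$ is the only component, this holds because all degrees are at least three. Otherwise it holds by 3-connectivity.

Mark one neighbor of $u$ and one of $v$ in $Q$, and take a spanning tree of $Q$ with at least $(s-2)/4+2$ leaves. Deleting any set of unmarked leaves gives a connected set $B$ adjacent to both $u$ and $v$. There are at least $2^{(s-2)/4}$ such sets.

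For each of them, the four sets $B$, $B\cup\{u\}$, $B\cup\{v\}$ and $B\cup\{u,v\}$ are connected and avoid $k$. In the first case, the mixed second difference of $c(\partial\,\cdot)$ over these four sets is $-2c_{uv}\ne0$. In the second case, adding $u$ to $B$ changes $c(\partial B)$ by $c_{uk}\ne0$. Either way one of the four values is nonzero. Different sets $B$ give disjoint quadruples. ∎

**Step 1: Every node is rigid.** We may use one coin for both directions of an edge. Indeed, (2) and (3) hold for this version too, and they determine $P$ and all $P_B$ from $w$ and $F$.

Fix $\eta$, a node $k$ and $w\in(0,1)^E$. For $i\in B$, let $K$ be the live component of $i$ in $G[B]$. Then

$$1-g_i(B)=\mathbb E\big[a^K F_\eta(B\setminus K)\big]/F_\eta(B).\tag{10}$$

Every monomial in $a$ here divides $a^B$. For connected $B$, the coefficient of $a^B$ is

$$\rho(B)=\Pr(\text{the live edges connect }G[B])\,F_\eta(\emptyset)/F_\eta(B)>0,$$

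which does not depend on $i$.

For $e=ij$, put $f_e=x_jg_i+x_ig_j$. The coefficient of $a^B$ in $\sum_ec_ef_e(B)$ is then $-\rho(B)\,c(\partial B)$. By Lemmas 4 and 6, for almost every $a$ the $f_e$ are independent modulo $\mathcal T_\eta$ on the sets avoiding $k$. They are polynomials in $(w,a)$, so this holds for almost every $(w,a)$. By Lemma 1, $\{k\}$ is rigid, and hence so is every nonempty set.

**Step 2: Excluding twins.** Let $\theta$ satisfy Lemma 3, and suppose that a twin has $c=\log\zeta\ne0$. Restrict $\phi$ to an open box on which $c\ne0$. By Lemma 5, $\zeta$ depends on neither $w$ nor $a$. As in Appendix D, we can fix $\eta$ so that, for every node $i$, the polynomial expression for $\hat\Delta_i$ in Lemma 2, with $w'_e=\zeta_ew_e$, lies in $\mathcal T_\eta$ for all $(w,a)$.

Put $w=0$. Then $w'=0$ too, so every edge is live under both parameters. For $i\in B$, let $C$ be the component of $i$ in $G[B]$. If $i\notin X$, then $X$ avoids $C$ and $C_i=C$. All edges leaving $C$ also leave $B$, so $\prod_{v\in C}z_v(B)=\exp c(\partial C)$. By (10), the value of the expression at $B$ is

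$$\big(\exp c(\partial C)-1\big)\,a^C\,\frac{F_\eta(B\setminus C)}{F_\eta(B)}.$$

For each connected set $C$ with $c(\partial C)\ne0$, choose $i\in C$ and take the coefficient of $a^C$. This is a function in $\mathcal T_\eta$ that is nonzero at $C$ and vanishes on all sets not containing $C$. By (F2) and Lemma 6,

$$\dim\mathcal T_\eta\ge2^{(s-2)/4}>d+n,$$

a contradiction. Hence $w'=w$, and (1) identifies all seeding effects. ∎
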